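# The Trade-off between Range Queries and Frequency Estimation under Local d-Privacy on Euclidean Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—A report perturbed under local d-privacy can be used both to answer a range query about its sender and to estimate frequencies in a population. We ask how much frequency accuracy can be gained by giving up a fraction δ of the range-query success probability of the linear equations mechanism. For small ε, large Euclidean grids of fixed dimension, many users, and range sizes r = O(1/ε), we determine the optimal Mean Square Error (MSE) up to constant factors. The result covers every δ for co-location queries and for one-dimensional data, and every δ ≥ ε/r otherwise.**

**In the plane, the optimal MSE per user is $\Theta(\epsilon^{-4}/(\delta+\epsilon^2))$ for co-location queries, and $\Theta(\epsilon^{-4}\delta^{-2/3})$ for range size 1/ε and δ ≥ ε². The mechanism that attains these rates flattens the peak of the noise distribution and appends a Hadamard bit to the reported location. The lower bound holds for every non-interactive mechanism with discrete outputs and every estimator. It follows from a stability inequality for log-Lipschitz functions on the lattice.**

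## I. Introduction

Local d-privacy [2], [3] relaxes Local Differential Privacy (LDP) by allowing distant inputs to be more distinguishable than nearby ones. A single perturbed report then remains useful to its sender, who can search for points of interest around it. The server can also pool the reports to count the users at each location.

Gu, Li, Cao and Xiong [1] proposed serving both purposes with one mechanism. They formulated the joint minimization of the range-query error and the MSE of frequency estimation. They then proved that their linear equations (LE) mechanism, when it exists, is optimal for co-location queries on uniform data, and they analyzed its MSE under the inversion estimator. The joint problem was left unsolved.

It is therefore natural to ask whether the two utilities conflict and, if they do, at what rate one is exchanged for the other. We answer this for the domains used in [1], namely grids with the Euclidean metric. We take the privacy parameter ε per grid cell to be small, so the grid is fine compared with the noise.

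Our contributions are as follows. They hold in any fixed dimension k, for small ε and range size r = O(1/ε).

(1) We construct mechanisms that lose at most a fraction δ of the success probability of LE and have MSE
$$O\!\left(\frac{\epsilon^{-k-2}}{\epsilon^k+\delta+\big(\delta(\epsilon r)^k\big)^{k/(k+1)}}\right).$$
A report consists of a location and one ternary symbol.

(2) For large grids and many users, we prove a matching lower bound when r = 0, or k = 1, or δ ≥ ε/r. In the remaining window our bounds need not match.

(3) Under the same size conditions, every mechanism that is optimal for co-location queries has MSE larger than the best possible by a factor $\Omega(\epsilon^{-k})$. For these queries, diverting a fraction δ of the users to frequency estimation is order-optimal. For range size 1/ε and δ ≥ ε², it is better to modify every report slightly, which replaces $1/\delta$ by $\delta^{-k/(k+1)}$.

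## II. Related Work

For individual queries, Andrés et al. [3] introduced the Planar Laplace Mechanism, and Bordenabe et al. [4] computed optimal mechanisms by linear programming. On the line, the geometric mechanism is universally optimal after remapping [5]. The LE mechanism also appears as the tight-constraints mechanism of ElSalamouny et al. [6]. On the infinite planar grid it is the planar geometric mechanism [7]. These works do not bound the frequency error of nearly optimal mechanisms.

For aggregate queries, the optimal error under LDP is well understood [8], [9], [10]. Xiang et al. [11] designed mechanisms for linear counting queries under metric privacy. Their range queries count users and do not locate an individual. Acharya et al. [12] found optimal rates for block-structured privacy by applying Hadamard Response [13] within blocks. We borrow their block coding and the standard one-bit Hadamard report (see [14]). Our reduction from estimation to testing is the usual Assouad argument, as in [8].

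The closest works that consider both utilities are [1] and Biswas and Palamidessi [15]. The latter show by an example that quality of service and statistical utility need not be aligned, and they compare mechanisms experimentally. To our knowledge, no earlier work gives the rate of the trade-off, or a lower bound on the frequency error in terms of the individual accuracy.

## III. Problem Formulation

### A. System Model and Threat Model

The domain is $\mathcal D=\{1,\dots,N\}^k$, with size $m=N^k$ and Euclidean distance $|x-x'|$. Each of n users independently applies a public mechanism to her record and sends the output to an untrusted server. Outputs w lie in any countable set, and we write $f_w(x)=\Pr(w\mid x)$. To answer range queries, the server assigns a location $y(w)\in\mathbb Z^k$ to each output. The model of [1] is the case $w=y(w)\in\mathcal D$.

**Standing assumptions.** We fix $k\ge1$ and $\Lambda\ge1$. The symbols $\lesssim,\gtrsim,\asymp,O(\cdot),C,c$ involve positive constants that depend only on k and Λ. We assume that ε is below a sufficiently small such constant, put $R=1/\epsilon$, and assume $N\ge R$. The range size is either $r=0$ (co-location) or $1\le r\le\Lambda R$.

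### B. Privacy and Utility Definitions

**Definition 1** *(Local d-Privacy [2]) A mechanism is private if $f_w(x)\le e^{\epsilon|x-x'|}f_w(x')$ for all outputs w and all $x,x'\in\mathcal D$.*

**Utility of range query.** The success probability is
$$S_r=\frac1m\sum_{x\in\mathcal D}\Pr\big(|y(w)-x|\le r\mid x\big).$$
Thus $1-S_r$ is the range-query error of [1] on uniform data.

**Utility of frequency estimation.** Let $\mathbf c^*$ be the vector of true counts and $\hat{\mathbf c}$ an estimator. Its error per user is
$$\mathrm{MSE}=\max_{x_1,\dots,x_n\in\mathcal D}\ \frac1n\,\mathbb E\|\hat{\mathbf c}-\mathbf c^*\|_2^2 .$$

**Benchmark.** Define, with sums over $\mathbb Z^k$,
$$K(x)=e^{-\epsilon|x|},\qquad Z=\sum_xK(x),\qquad Z_r=\sum_{|x|\le r}K(x),\qquad \pi_r=Z_r/Z .$$
We have $Z\asymp R^k$ and $1-\pi_r\gtrsim1$, and $Z_r\asymp r^k$ for $r\ge1$.

On the infinite grid, the linear equations of [1] are solved by $\Pr(y\mid x)=K(y-x)/Z$. Below, LE denotes this mechanism with inputs restricted to $\mathcal D$. It exists for every ε and has $S_r=\pi_r$. Theorem 2 confirms that this value is nearly optimal on large grids.

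### C. Objectives and Challenges

Given $\delta\in[0,1]$, we want the least MSE among private mechanisms with $S_r\ge(1-\delta)\pi_r$. The answer involves
$$\Psi_r(\delta)=\epsilon^k+\delta+\big(\delta(\epsilon r)^k\big)^{k/(k+1)}. \tag{1}$$

The main difficulty is the lower bound. The success probability is a coarse average of the columns $f_w$, whereas the frequency error depends on their variation between adjacent cells. We must show that the former controls the latter. Moreover, the relevant losses are often much smaller than the error of simply replacing lattice sums by integrals.

## IV. Proposed Data Perturbation Mechanism

### A. Flat-Top Mechanism with a Hadamard Bit

Where the noise distribution is flat, the reported location uses none of the privacy budget. That budget can then be spent on a bit.

Let $\alpha\in(0,1]$, let $L\le R$ be a power of two, and put
$$s=\sqrt k\,L,\qquad K'=\min(K,e^{-\epsilon s}),\qquad Z'=\sum_xK'(x),\qquad\beta=\tanh(\epsilon/2).$$
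Partition $\mathbb Z^k$ into cubic blocks of side L. Let χ be the block-diagonal matrix that equals a Hadamard matrix of order $L^k$ on each block. Then $\sum_y\chi(x,y)\chi(z,y)=L^k\mathbb 1\{x=z\}$.

The mechanism FT(L, α) reports a location y and a symbol $b\in\{-1,0,1\}$, with
$$\Pr(y,0\mid x)=(1-\alpha)\frac{K(y-x)}{Z},\qquad
\Pr(y,\pm1\mid x)=\alpha\,\frac{K'(y-x)}{Z'}\cdot\frac{1\pm\beta\chi(x,y)}2 .$$
Range queries use y alone. Frequencies are estimated by
$$\hat c_z=\frac1{\gamma L^k}\sum_{t=1}^n b_t\,\chi(z,y_t),\qquad \gamma=\frac{\alpha\beta e^{-\epsilon s}}{Z'} .$$

**Proposition 1** *FT(L, α) is private, its estimator is unbiased, and $\mathrm{MSE}\lesssim\epsilon^{-2k-2}/(\alpha L^k)$. Every input is reported within distance r with probability at least $(1-\alpha)\pi_r$. For $r\ge1$, this probability is also at least $(1-C\epsilon L^{k+1}/r^k)\pi_r$.*

*Proof:* Outputs with $b=0$ satisfy Definition 1. Fix an output $(y,\pm1)$ and inputs $x\ne x'$. Every point in the block of y is within distance $s-1$ of y. There are three cases.

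- If neither input is in this block, it suffices that $\log K'$ is ε-Lipschitz.
- If both are, the probability ratio is at most $(1+\beta)/(1-\beta)=e^\epsilon$.
- If only x is, the factor $K'$ changes the log-probability by $\epsilon(|x'-y|-s)_+\le\epsilon(|x-x'|-1)$. The last factor changes it by $|\log(1\pm\beta)|\le\epsilon$.

For a user at x, we have $\mathbb E[b\chi(z,y)]=\gamma\sum_y\chi(x,y)\chi(z,y)$, which proves unbiasedness. Her contribution to $\hat{\mathbf c}$ has expected squared norm at most $\alpha/(\gamma^2L^k)$. Since users are independent and $\gamma\gtrsim\alpha\epsilon^{k+1}$, the MSE bound follows.

The outputs with $b=0$ give the first success bound. For the second, use $Z'\le Z$, $\sum_x(K-K')(x)\lesssim\epsilon s^{k+1}$ and $Z_r\gtrsim r^k$. ∎

### B. Achievable Trade-off

**Proposition 2** *LE has an unbiased estimator with $\mathrm{MSE}\lesssim\epsilon^{-2k-2}$.*

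*Proof:* The Fourier transform of K on $\mathbb R^k$ is $c_k\epsilon(\epsilon^2+|\xi|^2)^{-(k+1)/2}$ with $c_k>0$. By Poisson summation [16], for $\xi\in[-\pi,\pi]^k$,
$$\widehat K(\xi):=\sum_{x\in\mathbb Z^k}K(x)e^{-i\xi\cdot x}=\sum_{j\in\mathbb Z^k}\frac{c_k\epsilon}{(\epsilon^2+|\xi+2\pi j|^2)^{(k+1)/2}}\gtrsim\epsilon .$$
Let $Q\in\ell^2(\mathbb Z^k)$ have Fourier series $Z/\widehat K$. The inversion estimator $\hat c_z=\sum_tQ(z-y_t)$ is unbiased. Its MSE is at most $\|Q\|_2^2\lesssim(Z/\epsilon)^2$. ∎

**Theorem 1** *Under the standing assumptions, for every $\delta\in[0,1]$ there is a private mechanism that reports every input within distance r with probability at least $(1-\delta)\pi_r$. It has an unbiased estimator that satisfies, for every n,*
$$\mathrm{MSE}\lesssim\epsilon^{-k-2}/\Psi_r(\delta).$$

*Proof:* It suffices to attain each nonzero term of (1) separately. LE attains $\epsilon^k$. FT(L, δ) with $R/2<L\le R$ attains δ.

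For the last term, put $\sigma=(\delta(\epsilon r)^k)^{1/(k+1)}\le\Lambda$ and let c be small. If $c\sigma R<1$, then $\sigma^k\lesssim\epsilon^k$ and LE suffices. Otherwise use FT(L, 1) with $c\sigma R/2<L\le c\sigma R$. Its relative loss is at most $Cc^{k+1}\delta\le\delta$, and its MSE is $O(\epsilon^{-k-2}/\sigma^k)$. ∎

## V. Lower Bound and Error Analysis

### A. From Frequency Error to Roughness of Columns

Let $q=k+1$ and let $e_1$ be the first unit vector. Define the q-th difference
$$\partial f(x)=\sum_{j=0}^q(-1)^j\binom qj f(x+je_1).$$
A high order is needed to remove the contribution of the smooth part of K. Choose $X\subset\mathcal D$ with $|X|\asymp m$ such that the runs $\{x,\dots,x+qe_1\}$, $x\in X$, are disjoint and contained in $\mathcal D$. Discard outputs of probability zero and put
$$J=\frac1m\sum_w\frac{\sum_{x\in X}(\partial f_w(x))^2}{\sum_{z\in\mathcal D}f_w(z)} .$$

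**Proposition 3** *If $J\le\bar J$ and $n\bar J\ge m$, then every estimator has $\mathrm{MSE}\ge c/\bar J-1$.*

*Proof:* For $x\in X$, let $v_x$ have entry $(-1)^j\binom qj$ at $x+je_1$ and zeros elsewhere. For $\tau\in\{\pm1\}^X$, draw the records independently from
$$p_\tau=\frac1m\Big(\mathbf 1+\lambda\sum_{x\in X}\tau_xv_x\Big),\qquad\lambda^2=\frac{c_1m}{n\bar J}.$$
For small $c_1$, this is a distribution with all entries at least $1/(2m)$. Let $\mathrm{TV}_x$ be the largest total variation distance between the laws of the n reports under two sign vectors that differ only at x. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$2\,\mathrm{TV}_x^2\le\frac{8n\lambda^2}m\sum_w\frac{(\partial f_w(x))^2}{\sum_{z\in\mathcal D}f_w(z)} .$$
The right side has average $O(c_1)$ over X. For small $c_1$, therefore, $\mathrm{TV}_x\le1/2$ on at least half of X.

The $v_x$ are orthogonal, so Assouad's lemma [17] states that every estimator $\hat p$ satisfies
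$$\max_\tau\mathbb E\|\hat p-p_\tau\|_2^2\ge\frac12\sum_{x\in X}\frac{\lambda^2\|v_x\|_2^2}{m^2}(1-\mathrm{TV}_x)\gtrsim\frac1{n\bar J}.$$
For $\hat p=\hat{\mathbf c}/n$, the left side is at most $2(\mathrm{MSE}+1)/n$, because $\mathbb E\|\mathbf c^*/n-p_\tau\|_2^2\le1/n$. ∎

### B. A Stability Inequality

Call $f:\mathbb R^k\to(0,\infty)$ *admissible* if $\log f$ is ε-Lipschitz and $\|f\|_1:=\sum_{x\in\mathbb Z^k}f(x)<\infty$. Its *deficit* is
$$T(f)=\|f\|_1-\frac1{\pi_r}\sum_{x\in\mathbb Z^k,\ |x|\le r}f(x),$$
which vanishes for $f=K$. Put $\bar T=T$ if $r=0$, and $\bar T=T+C_0(\epsilon/r)\|f\|_1$ if $r\ge1$. Here $C_0$ is a sufficiently large constant.

The next inequality is the core of the paper. It says that a rough column must have a large deficit.

**Proposition 4** *Every admissible f has $\bar T(f)\ge0$, and for every $s\ge1$,*
$$\sum_{x\in\mathbb Z^k}\frac{(\partial f(x))^2}{f(x)}\lesssim\epsilon^2\left[(\epsilon s)^k\|f\|_1+\Big(1+\frac{(\epsilon r)^k}{\epsilon s}\Big)\bar T(f)\right].$$

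The proof is given in Appendices A–C.

### C. Optimality of the Trade-off

**Theorem 2** *Under the standing assumptions, let $\eta=1/(\epsilon N)$ if $r=0$, and $\eta=1/(\epsilon N)+\epsilon/r$ if $r\ge1$. Every private mechanism has $S_r\le(1+C\eta)\pi_r$. If $S_r\ge(1-\delta)\pi_r$ with $\delta\in[0,1]$, and $n\ge m\epsilon^{-2k-2}$, then every estimator satisfies*
$$\mathrm{MSE}\gtrsim\epsilon^{-k-2}/\Psi_r(\delta+\eta).$$

*Proof:* Extend each column to $\mathbb R^k$ by the McShane formula $f_w(x)=\max_{z\in\mathcal D}f_w(z)K(x-z)$. The extension is admissible, and by privacy it agrees with the column on $\mathcal D$.

Each $z\in\mathcal D$ has $\gtrsim R^k$ points of $\mathcal D$ within distance R. On these points, $f_w$ and $K(x-\cdot)$ are within a factor e of their values at z. Hence
$$f_w(x)\lesssim\epsilon^k\sum_{z\in\mathcal D}f_w(z)K(x-z)\le\epsilon^k\sum_{z\in\mathcal D}f_w(z). \tag{2}$$
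A shift by v moves at most $\|v\|_1m/N$ points out of $\mathcal D$. Summing the first inequality of (2) over w and over $x\in\mathbb Z^k\setminus\mathcal D$ therefore gives
$$\sum_w\|f_w\|_1\le m+C\epsilon^k\frac mN\sum_vK(v)\|v\|_1\le m\Big(1+\frac{C'}{\epsilon N}\Big).$$

Let $\bar T_w=\bar T(f_w(y(w)+\cdot))$. Since $\sum_w\sum_{|x-y(w)|\le r}f_w(x)\ge mS_r$, we obtain
$$0\le\sum_w\bar T_w\le m\,(1-S_r/\pi_r+C\eta).$$
This proves the first claim.

Now put $\delta'=\delta+\eta$. By (2) and Proposition 4, for every $s\ge1$,
$$J\lesssim\frac{\epsilon^k}m\sum_w\sum_x\frac{(\partial f_w(x))^2}{f_w(x)}\lesssim\epsilon^{k+2}\left[(\epsilon s)^k+\delta'+\frac{\delta'(\epsilon r)^k}{\epsilon s}\right].$$
Choose $\epsilon s=\max\{\epsilon,(\delta'(\epsilon r)^k)^{1/(k+1)}\}$. Then $J\le\bar J:=C\epsilon^{k+2}\Psi_r(\delta')$, with $C\ge1$. Since $\epsilon^{2k+2}\le\bar J\lesssim\epsilon^{k+2}$, Proposition 3 applies, and its term −1 is absorbed for small ε. ∎

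If an estimator sums the same unbiased function of each report, as the one in [1] does, its MSE does not depend on n. For such estimators the bound holds for every n.

**Corollary 1** *Under the standing assumptions, let $N\ge\epsilon^{-k-2}$, $n\ge m\epsilon^{-2k-2}$ and $\delta\in[0,1]$. Suppose that $r=0$, or $k=1$, or $\delta\ge\epsilon/r$. Then the least MSE among private mechanisms with $S_r\ge(1-\delta)\pi_r$ is $\asymp\epsilon^{-k-2}/\Psi_r(\delta)$.*

*Proof:* The function $\Psi_r$ is increasing and subadditive, so it suffices to check $\Psi_r(\eta)\lesssim\Psi_r(\delta)$. If $r=0$, then $\eta\le\epsilon^{k+1}$. If $r\ge1$, then $\eta\lesssim\epsilon/r$, which settles the case $\delta\ge\epsilon/r$. Finally, $\Psi_r(\epsilon/r)\lesssim\epsilon$ when $k=1$. ∎

## VI. Analytical Evaluation

The table lists the order of the optimal MSE under the size conditions of Corollary 1.

| Domain and range size | $\delta=0$ | $\delta=\epsilon^2$ | $\delta=\epsilon$ | $\delta=1/2$ |
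|---|---|---|---|---|
| Line, $r=0$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-3}$ |
| Line, $r=1/\epsilon$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-7/2}$ | $\epsilon^{-3}$ |
| Plane, $r=0$ | $\epsilon^{-6}$ | $\epsilon^{-6}$ | $\epsilon^{-5}$ | $\epsilon^{-4}$ |
| Plane, $r=1/\epsilon$ | between $\epsilon^{-16/3}$ and $\epsilon^{-6}$ | $\epsilon^{-16/3}$ | $\epsilon^{-14/3}$ | $\epsilon^{-4}$ |

**Cost of exact optimality.** A mechanism that maximizes $S_r$ has $S_r\ge\pi_r$, so Theorem 2 applies with $\delta=0$. Since $\Psi_r(\eta)\lesssim\epsilon$, its MSE exceeds the best possible by a factor $\Omega(1/\epsilon)$. For $r=0$ the factor is $\Omega(\epsilon^{-k})$. This covers the finite-grid mechanism of [1] whenever it exists.

**Influence of range size.** The third term of (1) exceeds the second exactly when $0<\delta<(\epsilon r)^{k^2}$. Below this threshold, a small flat top for all users gives a better bound than a large flat top for a few.

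**Influence of the lattice.** The term $\epsilon/r$ cannot be deleted from Theorem 2. Take $k=2$, $r=1$ and a small fixed $a>0$. Use additive noise proportional to
$$\max\{K(x),\ e^{-\epsilon(1-a)}\max_eK(x-e)\},$$
where e ranges over the four unit lattice vectors. Compared with K, the mass of the unit ball grows by a factor $1+\frac45a\epsilon+O(\epsilon^2)$. The kernel changes only within angle $O(\sqrt a)$ of the axes, and by a factor at most $e^{a\epsilon}$. So the total mass grows by a factor $1+O(a^{3/2}\epsilon)+o(\epsilon)$, and $S_1\ge(1+c\epsilon)\pi_1$.

Now switch to FT(L, 1), with $L\asymp R$, with probability $c\epsilon/2$. This keeps $S_1\ge\pi_1$ and gives MSE $O(\epsilon^{-5})$, whereas $\epsilon^{-4}/\Psi_1(0)=\epsilon^{-6}$.

## VII. Conclusion and Future Work

On large, fine Euclidean grids with many users, range queries and frequency estimation conflict, and Corollary 1 gives their rate of exchange. The window $k\ge2$, $r\ge1$, $\delta<\epsilon/r$ remains open in general. We have not optimized the constants or tested the mechanism on data. We also do not know whether the optimal trade-off can be attained by a square perturbation matrix, without the extra symbol.

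## Appendix A: Reduction to Oscillation along Rays

Proposition 4 is homogeneous in f, so assume $f(0)=1$. We may also assume that s exceeds a large constant, since multiplying s by a constant changes the bound only by a constant factor. Put
$$\varphi=f/K=e^{\epsilon h},\qquad\Phi=\epsilon^k\|f\|_1 .$$
As in (2), $\sup f\lesssim\Phi$. The function h is 2-Lipschitz, $h(0)=0$, and admissibility gives
$$h(z)\ge h(x)-\big(|x|+|z-x|-|z|\big). \tag{3}$$
In particular, $h\ge0$ and h is nondecreasing along rays from the origin.

Let $\omega(x)=\max_{0\le j\le q}|h(x+je_1)-h(x)|\le2q$. Then
$$|\partial f(x)|\lesssim\varphi(x)|\partial K(x)|+\epsilon f(x)\omega(x).$$
Away from the origin, the q-th derivatives of K are $O(K\sum_{j=1}^q\epsilon^j|x|^{j-q})$. For $|x|\le2q$ we have $|\partial K|\lesssim\epsilon$. Hence $|\partial K|\lesssim\epsilon K\,((1+|x|)^{-k}+\epsilon^k)$ everywhere, and
$$\sum_x\frac{(\partial f)^2}f\lesssim\epsilon^2\Big(\Phi+\sum_xf\omega^2\Big).$$
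The points with $|x|<s$ contribute $O(s^k\Phi)$ to the last sum. It remains to prove $\bar T\ge0$ and
$$\sum_{|x|\ge s}f\omega^2\lesssim\big(1+\epsilon^{k-1}r^k/s\big)\bar T. \tag{4}$$

We need two lemmas. The first uses a stopping rule of Fefferman–Phong type [18].

**Lemma 1** *Let $H:\mathbb R\to\mathbb R$ be continuous and nondecreasing, with total increase $V<\infty$. Then the functions*
$$u_\pm(t)=\inf_{\ell>0}\big(|H(t\pm\ell)-H(t)|+1/\ell\big)$$
*satisfy $\int u_\pm^2\le16V$.*

*Proof:* By reflection it suffices to treat $u_+$. Let $\rho(t)$ solve $\rho\,(H(t+\rho)-H(t))=1$, with $\rho=\infty$ if H is constant after t. Then $u_+\le2/\rho$ and $\rho\ge1/V$.

From any $t_0$, define $t_{j+1}=t_j+\rho(t_j)$, stopping if this is infinite. Put $\mu_j=1/\rho(t_j)$, so that $\sum_j\mu_j\le V$. Consider a finite interval $[t_j,t_{j+1}]$ and a point t in it. Both $\ell=t_{j+1}-t$ and $\ell=1/(\mu_j+\mu_{j+1})$ satisfy $\ell\,(H(t+\ell)-H(t))\le1$. For the second value, this holds because $t+\ell\le t_{j+2}$. So both values are at most $\rho(t)$, and
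$$\int_{t_j}^{t_{j+1}}\rho^{-2}\le\int_0^\infty\min(\mu_j+\mu_{j+1},1/v)^2\,dv=2(\mu_j+\mu_{j+1}).$$
Sum over j and let $t_0\to-\infty$. ∎

Let $a(y)$ be the oscillation of h on the ball of radius $b_0=q+\sqrt k+1$ around y.

**Lemma 2** *Let θ be a unit vector and $0\le t_1<t_2$. There is a function $u\ge0$ with $\int u^2\lesssim h(t_2\theta)-h(t_1\theta)$ such that*
$$a(t\theta)\lesssim u(t)+\frac1{t-t_1}+\frac1{t_2-t}\qquad(t_1<t<t_2).$$

*Proof:* Write $H(t)=h(t\theta)$. For $\ell>0$,
$$\ell+v\cdot\theta\le|\ell\theta+v|\le\ell+v\cdot\theta+|v|^2/(2\ell).$$
Combined with (3), this gives, for $|v|\le b_0$, $\ell>0$ and $0<\ell'\le t$,
$$H(t-\ell')-\frac{b_0^2}{2\ell'}\le h(t\theta+v)\le H(t+\ell)+\frac{b_0^2}2\Big(\frac1\ell+\frac1t\Big).$$
Apply Lemma 1 to the function that equals H on $[t_1,t_2]$ and is constant on each side, and put $u=u_++u_-$. Restricting the infima to $\ell\le t_2-t$ and $\ell'\le t-t_1$ increases them by at most $1/(t_2-t)$ and $1/(t-t_1)$, respectively. Finally, $1/t\le1/(t-t_1)$. ∎

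## Appendix B: Proof of (4) for Co-location Queries

Here $T=\sum_xK(\varphi-1)\ge0$. Put $\bar h=\min(h,R)$. Since $\varphi\min(\log\varphi,1)\le e(\varphi-1)$ for $\varphi\ge1$,
$$\epsilon\sum_zf(z)\bar h(z)\le eT. \tag{5}$$

For a lattice point $x\ne0$, let $U(x)$ be the set of lattice points within distance $\sqrt k$ of the segment $\{x+tx/|x|:R\le t\le2R\}$. Then $|U(x)|\gtrsim R$. For $z\in U(x)$, the following hold.

- We have $f(z)\asymp f(x)$, and (3) gives $h(z)\ge h(x)-k\epsilon/2$.
- The point x is within $\sqrt k$ of a point $t_xz/|z|$ with $|t_x-|x||\le\sqrt k$. Thus, for fixed z, only $O(1)$ such points x have $t_x$, or $|x|$, in any given unit interval.

Apply Lemma 2 to the ray through z, with $t_1=(|z|-3R)_+$ and $t_2=|z|$. It yields $u_z$ with $\int u_z^2\lesssim\bar h(z)$. If $|x|\ge s$, $z\in U(x)$ and $t\in[t_x,t_x+1]$, then
$$\omega(x)\le a(tz/|z|)\lesssim u_z(t)+\epsilon+1/|x|.$$
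Also $\omega(x)\le\max_jh(x+je_1)$, because $h\ge0$. Therefore
$$\omega(x)^2\lesssim\int_{t_x}^{t_x+1}u_z^2+\sum_{j=0}^qF(x+je_1),\qquad F(x):=\min\big(h(x),\ \epsilon+1/|x|\big)^2 .$$
Multiply by $f(x)$, average over $z\in U(x)$, and sum over x. By bounded overlap, the integrals contribute $O(\epsilon\sum_zf\bar h)$.

It remains to bound $\sum_{x\ne0}fF$. For $z\in U(x)$, either $h(x)\le k\epsilon$ or $h(x)\le2h(z)$. In both cases,
$$F(x)\lesssim\epsilon\bar h(x)+\min\big(\bar h(z),1/|x|\big)^2 .$$
For fixed z, the sum of the last term over all x with $z\in U(x)$ is
$$\lesssim\sum_{i\ge1}\min(\bar h(z),1/i)^2\lesssim\bar h(z).$$
The same averaging gives $\sum fF\lesssim\epsilon\sum f\bar h$. Now (5) proves (4). ∎

## Appendix C: Proof of (4) for Range Size r ≥ 1

### A. One-Dimensional Data

For $j\ge0$, put $d_j=\varphi(j+1)-\varphi(j)+\varphi(-j-1)-\varphi(-j)\ge0$. Summation by parts gives $T=\frac Z2\sum_j\kappa_jd_j$, where
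$$\kappa_j=\pi_{\min(j,r)}/\pi_r-\pi_j\gtrsim\min\big(1,(j+1)/r\big)e^{-\epsilon j}.$$
In particular, $T\ge0$. We have $\omega^2\lesssim\omega$ and $\epsilon\varphi(x)\omega(x)\lesssim\sum_{|j-|x||\le2}d_j$. Since $Z\asymp R$,
$$\sum_{|x|\ge s}f\omega^2\lesssim R\sum_{j\ge s-2}e^{-\epsilon j}d_j\lesssim(1+r/s)\,T .\qquad∎$$

### B. Higher-Dimensional Data

Let $k\ge2$. We first bound the oscillation by a continuous deficit, and then compare that deficit with T.

**Continuous deficit.** Let ν be the probability measure on $\mathbb R^k$ with density proportional to K, and let $\nu_r$ be ν conditioned on $|y|\le r$. The function $G(t)=\nu(|y|\le t)$ satisfies $1-G(t)=e^{-\epsilon t}\sum_{j<k}(\epsilon t)^j/j!$. Hence
$$\kappa(t):=\frac{G(\min(t,r))}{G(r)}-G(t)\asymp\min(1,t/r)^k(1+\epsilon t)^{k-1}e^{-\epsilon t}. \tag{6}$$
Write $\langle\cdot\rangle$ for the average over unit vectors θ. Inside it, functions on $\mathbb R^k$ are evaluated at $t\theta$, and a prime denotes the derivative in t. By Fubini's theorem,
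$$\Delta:=\int\varphi\,d\nu-\int\varphi\,d\nu_r=\epsilon\Big\langle\int_0^\infty\kappa\varphi h'\,dt\Big\rangle\ge0 .$$
We will use $\epsilon\lesssim1/r$, $\int\varphi\,d\nu\lesssim\Phi$, and $\varphi(y)\lesssim\Phi$ for $|y|\lesssim R$.

**Oscillation bound.** Let $g=a+|\nabla h|$, which is bounded. Admissibility gives $|\nabla h-\theta|\le1$ almost everywhere, so $|\nabla h|^2\le2h'$.

Partition $[1,\infty)$ into consecutive intervals $[t,t+\ell]$ with $\ell=\min(t/2,R)$. The enlarged intervals $[t-\ell,t+2\ell]$ have bounded overlap, and κ and φ vary by bounded factors on each. By Lemma 2,
$$\int_t^{t+\ell}a^2\lesssim\int_{t-\ell}^{t+2\ell}h'+\frac1\ell.$$
Summing with the weights κφ gives
$$A:=\Big\langle\int_1^\infty\kappa\varphi g^2\,dt\Big\rangle\lesssim R\Delta+\Big\langle\int_1^\infty\frac{\kappa\varphi\,dt}{\min(t,R)^2}\Big\rangle\lesssim R\Delta+\frac\Phi r. \tag{7}$$
In the last step, the range $t\le\Lambda R$ contributes $O(\Phi/r)$ by (6), since $k\ge2$. On the remaining range $\kappa\asymp RG'$, so the contribution is $O(\epsilon\Phi)$.

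**Comparison with the lattice.** Let B be the ball of radius $r+\sqrt k$ around the origin, and let $\Gamma=\{y:||y|-r|\le\sqrt k\}$. Let ψ be φ minus its mean on B. Constants cancel, so
$$\frac TZ-\Delta=\Big(\frac1Z\sum_xK\psi-\int\psi\,d\nu\Big)-\Big(\frac1{Z_r}\sum_{|x|\le r}K\psi-\int\psi\,d\nu_r\Big).$$
For y in the unit cube centered at a lattice point x,
$$|K(x)\psi(x)-K(y)\psi(y)|\lesssim\epsilon K(y)\big(\varphi(y)a(y)+|\psi(y)|\big).$$
The union of the cubes with $|x|\le r$ differs from the ball of radius r only inside Γ. The same comparison gives $Z=(1+O(\epsilon))\int K$ and $Z_r=\int_{|y|\le r}K+O(r^{k-1})$. Therefore
$$\Big|\frac TZ-\Delta\Big|\lesssim\epsilon\int(\varphi a+|\psi|)\,d\nu+r^{-k}\Big(\epsilon\int_B\varphi a+\frac1r\int_B|\psi|+\int_\Gamma|\psi|\Big).$$

We now remove ψ. The $L^1$ Poincaré inequality on a ball gives $\int_B|\psi|\lesssim r\int_B|\nabla\varphi|$. The trace inequality, integrated over the spheres in Γ, gives $\int_\Gamma|\psi|\lesssim\int_B(|\nabla\varphi|+|\psi|/r)$. For $r\le2\sqrt k$ this last bound is trivial.

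Since $\kappa\ge0$, we can couple $\nu_r$ and ν so that both points lie on one ray, with the second at least as far out. As φ is nondecreasing along rays,
$$\int|\psi|\,d\nu\le\Delta+\int|\psi|\,d\nu_r .$$
Using $|\nabla\varphi|=\epsilon\varphi|\nabla h|$, we arrive at
$$\Big|\frac TZ-\Delta\Big|\lesssim\epsilon\Delta+\epsilon\Big\langle\int_0^\infty\varphi g\,p\,dt\Big\rangle,\qquad p(t)=G'(t)+\frac{t^{k-1}}{r^k}\mathbb 1\{t\le r+\sqrt k\}.$$

The range $t\le1$ contributes $O(\Phi/r)$ to the last average. For $t\le r+\sqrt k$ we have $p^2/\kappa\lesssim t^{k-2}r^{-k}$, and for larger t we have $p^2/\kappa\le\epsilon G'$. Thus $\langle\int_1^\infty\varphi p^2/\kappa\,dt\rangle\lesssim\Phi/r$. Put $\zeta=\epsilon\Phi/r$. The Cauchy–Schwarz inequality and (7) give, for small ε,
$$\Big|\frac TZ-\Delta\Big|\le C\Big(\epsilon\Delta+\zeta+\sqrt{\zeta(\Delta+\zeta)}\Big)\le\frac\Delta2+C'\zeta .$$
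Since $Z\zeta\asymp(\epsilon/r)\|f\|_1$, a large enough $C_0$ gives $\bar T\ge Z(\Delta/2+\zeta)\ge0$. By (7),
$$A\lesssim R(\Delta+\zeta)\lesssim\epsilon^{k-1}\bar T .$$

**Conclusion.** For y in the unit cube centered at x, we have $\omega(x)\le a(y)$. By (6), $t^{k-1}e^{-\epsilon t}/\kappa(t)\lesssim r^k/s+R^{k-1}$ for $t\ge s/2$. Hence
$$\sum_{|x|\ge s}f\omega^2\lesssim\Big\langle\int_{s/2}^\infty t^{k-1}e^{-\epsilon t}\varphi a^2\,dt\Big\rangle\lesssim\Big(\frac{r^k}s+R^{k-1}\Big)A\lesssim\Big(1+\frac{\epsilon^{k-1}r^k}s\Big)\bar T .$$
This proves (4) and completes the proof of Proposition 4. ∎
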